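\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,enumitem}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\SAT}{\mathrm{SAT}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\mix}{\mathrm{mix}}
\newcommand{\frag}{\mathrm{frag}}

\title{No Shortcut Through the Weights:\\
A Sharp Alignment Verification Trilemma and Its Pareto Frontier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agarwal's trilemma asserts that alignment verification cannot be sound, complete and tractable at once. We prove it, objective by objective, for verifiers that read the weights of a ReLU network.
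Our \emph{transfer theorem} (Theorem~\ref{thm:transfer}) is unconditional and applies to every semantic property of a classifier on bit strings. If the property needs $K$ test inputs, then any sound and complete verifier for it solves circuit satisfiability on about $\log(K/v)$ variables. Here $v$ is a VC dimension of the property, and is small for all Boolean combinations of a few expected-utility thresholds.
When $v$ is polynomial, superpolynomial test sets therefore rule out tractable verification, under a hardness assumption that we show to be necessary.
Our \emph{Rice theorem on real inputs} (Theorem~\ref{thm:real}) shows that every non-trivial combination of expected-utility thresholds, under bounded and polynomially decaying densities, is intractable unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
For explicit threshold objectives we prove a converse to the transfer theorem. For conjunctions of thresholds we give one formula that bounds, from above and below, the cost of certifying an individual aligned behaviour.
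\end{abstract}

\section{Introduction}
\label{sec:intro}

If alignment cannot be established by testing a system, can it be established by reading its weights? An auditor holding the weights may use algebra, abstraction or interpretability, and need never run the system. A lower bound on the number of tests does not by itself constrain such an auditor.

Agarwal~\cite{agarwal} derives a trilemma between soundness, completeness and tractability from two barriers. For feedforward networks, the \emph{semantic} barrier rests on the existence of NP-hard specifications, which leaves open whether a given objective is hard. The proof of the \emph{statistical} barrier treats the verifier as seeing only the answers to its queries. These gaps matter: some objectives meet the assumptions of that paper and can be verified with one forward pass (Section~\ref{sec:example}).

We close both gaps for a broad class of objectives by showing that the statistical barrier implies the semantic one. If testing is expensive, then so is every other method of verification, unless satisfiability is easy.

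\paragraph{Contribution.}
The main result is a reduction from satisfiability to the verification of an \emph{arbitrary fixed} objective, whose strength is governed by the size of the smallest test set and by a parameter we call the split dimension. It rests on two lemmas. When the split dimension is small, few inputs can control the verdict in the presence of noise, and the noise can be produced by a small network. We deduce a trilemma under the weakest possible hardness assumption, a tractability dichotomy, a Rice theorem on $\mathbb{R}^d$, and a description of the Pareto frontier. We treat feedforward networks only, and leave the undecidability half of Agarwal's theorem as it is.

\paragraph{Organisation.}
Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:framework} fixes the model. Section~\ref{sec:theorems} proves the two lower bounds, and Section~\ref{sec:trilemma} obtains the trilemma. Section~\ref{sec:possible} gives upper bounds and the frontier. Sections~\ref{sec:implications} and~\ref{sec:conclusion} discuss consequences and open questions.

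\section{Related Work}
\label{sec:related}

\textbf{Neural-network verification.}
ReLU reachability is NP-complete~\cite{katz,salzer}. Hardness persists at width four on an interval~\cite{bournez} and under random parameter noise~\cite{soltanalian}. Wurm~\cite{wurm} classifies several security properties, and Gumbau Mezquita~\cite{gumbau} gives a trilemma for finite settings from worst-case specifications. These results concern particular properties, or let the reduction choose the specification. Our reductions must work with whichever objective they are given.

\textbf{Rice theorems for circuits.}
Borchert and Stephan~\cite{borchert} and Hemaspaandra and Rothe~\cite{hemaspaandra} prove hardness for non-trivial properties of the number of accepted inputs. Barak et al.~\cite{barak} ask whether every tractable semantic property of circuits is tractable with oracle access; see also~\cite{chapman}. The closest work to ours is by Impagliazzo, Kabanets, Kolokolova, McKenzie and Romani~\cite{ikkmr}. They obtain satisfiability algorithms from tractable properties that are highly sensitive at a function of subexponential circuit size, and from symmetric counterexamples to the question of Barak et al. We borrow from this line of work the idea of planting a formula next to a sensitive function. Our theorem assumes neither high sensitivity nor symmetry, and remains informative when the test set is only slightly superpolynomial.

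\textbf{VC dimension and pseudorandomness.}
Kremer, Nisan and Ron~\cite{knr} relate the VC dimension of a communication matrix to one-way communication. Split dimension is the maximum of that quantity over all partitions, and Lemma~\ref{lem:pivots} adapts the usual lower bound for the index function. The generator in Lemma~\ref{lem:prg} is Nisan's~\cite{nisan}, used with more independence and analysed through VC dimension in place of memory.

\textbf{Hardness assumptions.}
The Exponential Time Hypothesis for 3-CNF formulas was refuted in 2026 (see~\cite{openai,brunner}). We do not use it. Our hypotheses concern general circuits and, to our knowledge, remain open.

\section{Formal Framework}
\label{sec:framework}

Except in Section~\ref{sec:real}, inputs lie in $\X=\{0,1\}^d$. Decisions lie in $\Y=\{0,\dots,q-1\}$. Throughout, $p$ is a sufficiently large polynomial that does not depend on the objective.

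\begin{definition}[System]
A \emph{system} is a feedforward ReLU network with rational weights, $d$ inputs and $q$ outputs. Its decision is the least index of a maximal output. Its \emph{size} is its description length in bits, which is at least $d+q$. We write $\F_s$ for the set of decision functions of systems of size at most $s$, so $|\F_s|<2^{s+1}$.
\end{definition}

On $\{0,1\}^d$, systems and Boolean circuits can be converted into each other in polynomial time. One direction is exact evaluation. The other uses $\neg a=1-a$ and $a\wedge b=\mathrm{ReLU}(a+b-1)$.

\begin{definition}[Objective]
An \emph{objective} is any map $P\colon\Y^\X\to\{0,1\}$. We call $P(f)$ the \emph{verdict}, and $f$ \emph{aligned} if $P(f)=1$. A \emph{score} is a sum $A(f)=\sum_x a(x,f(x))$ with arbitrary real terms. A \emph{threshold objective} has the form
\[
P(f)=\Phi\bigl(\operatorname{sgn}(A_1(f)-\tau_1),\dots,\operatorname{sgn}(A_r(f)-\tau_r)\bigr)
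\]
for scores $A_j$, reals $\tau_j$ and any rule $\Phi\colon\{-1,0,1\}^r\to\{0,1\}$.
\end{definition}

Expected utility under any input distribution is a score. A specification $\forall x\,\psi(x,f(x))$ is a threshold on the number of violations.

\begin{definition}[Verification Cost and Test Size]
A \emph{verifier for size $s$} is a Boolean circuit that receives the description of a system of size at most $s$. It is \emph{sound} if it accepts no misaligned system, and \emph{complete} if it accepts every aligned one. We write $W(s)$ for the least size, counting inputs, of a sound and complete verifier.

A \emph{test set} is a set $S\subseteq\X$ such that any $f,g\in\F_s$ agreeing on $S$ have the same verdict. We write $K(s)$ for the least size of a test set.
\end{definition}

A family $(P_d)$ is \emph{tractable} if $W_d(s)\le s^{O(1)}$ uniformly in $d$. This includes bounded-error polynomial-time verification, since one can amplify and fix the random bits. Let $\SAT(k,m)$ be the least size of a circuit deciding satisfiability for circuits with $k$ inputs and description length at most $m$, where $m\ge k\ge1$.

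\begin{definition}[Split Dimension]
Given $R\subseteq\X$ and $\alpha_1,\dots,\alpha_t\in\Y^{\X\setminus R}$, a \emph{pattern} is a vector
\[
\bigl(P(\lambda\cup\alpha_1),\dots,P(\lambda\cup\alpha_t)\bigr),\qquad \lambda\in\Y^R.
\]
The \emph{split dimension} of $P$ is the largest $t$ for which some choice of $R,\alpha_1,\dots,\alpha_t$ yields all $2^t$ patterns.
\end{definition}

The definition applies to any finite alphabet. Split dimension does not increase when $P$ is negated, or when each coordinate is first passed through a map of its own. If it is at most $v$, the Sauer--Shelah lemma~\cite{sauer} gives, for all $R,\alpha_1,\dots,\alpha_t$,
\begin{equation}
\label{eq:sauer}
\#\{\text{patterns}\}\le(t+1)^v.
\end{equation}

\begin{proposition}[Objectives of Small Split Dimension]
\label{prop:dim}
The split dimension is
\begin{enumerate}[label=(\roman*),noitemsep]
\item $O(r\log 2r)$ for a threshold objective with $r$ scores;
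\item at most $r(b+d+1)$ for an arbitrary function of $r$ scores whose terms are integers in $[0,2^b]$;
\item $O(r\log(2DM))$ for an arbitrary function of the signs of $M$ polynomials of degree at most $D$ in $r$ scores.
\end{enumerate}
\end{proposition}

\begin{proof}
A pattern depends on $\lambda$ only through the $r$ partial scores over $R$. Suppose all $2^t$ patterns occur. In (i), only the position of each partial score among $t$ fixed numbers matters, so $2^t\le(2t+1)^r$. In (ii), $2^t\le(2^{b+d}+1)^r$. In (iii), we use the fact that $N\ge r$ polynomials of degree at most $D$ in $r$ variables have $O(DN/r)^r$ sign vectors~\cite{pollack}. Thus either $t<r$ or $2^{t/r}=O(DMt/r)$.
\end{proof}

Part (ii) includes every symmetric property of Boolean functions. Part (iii) includes bounds on ratios, such as precision, and on differences of ratios between groups.

\subsection{Running Example: Three Binary Objectives}
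\label{sec:example}

\textbf{Geometric weights.}
Number the inputs $x_1,x_2,\dots$ and require $\sum_i 2\cdot3^{-i}f(x_i)\ge1/2$. This holds exactly when $f(x_1)=1$, so verification is trivial. On an infinite domain, no finite set determines this score, which is the full-domain assumption of~\cite{agarwal}. A valid trilemma must therefore assume that the \emph{verdict} needs many tests.

\textbf{A protected subcube.}
Require $f(x)=0$ whenever the last $d-k$ bits of $x$ vanish. There are never more than two patterns, so the split dimension is $1$. Comparing the zero function with point functions gives $K(s)=2^k$ for $s\ge p(d)$. Verification is one satisfiability question on $k$ variables.

\textbf{A lookup table.}
Read $f(x_1),\dots,f(x_d)$ as an address $z\in\X$, and require $f(z)=1$. This is tractable, although $K(s)\ge2^d-d$ for $s\ge p(d)$. Large test sets alone therefore do not imply hardness. Bounded split dimension excludes this example.

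\section{Two Impossibility Theorems}
\label{sec:theorems}

\subsection{From the Statistical Barrier to the Semantic Barrier}

\begin{theorem}[Transfer]
\label{thm:transfer}
Let $P$ be any objective of split dimension at most $v$, where $v\ge1$. If
\[
K(s)>16\,q^2vd\cdot2^k,
\]
then for every $m\ge k$, with $n=s+v+m$,
\[
W(p(n))\ \ge\ \SAT(k,m)/p(n).
\]
\end{theorem}

We first bound the number of inputs that can control the verdict robustly. Fix $\rho\in(0,1]$ and distinct labels $y,y'$. \emph{Noise away from $x$} selects each $z\ne x$ independently with probability $\rho$, and gives each selected input an independent uniform label from $\{y,y'\}$. Call $x$ a \emph{$(\rho,y,y')$-pivot} if there is an $h\in\Y^\X$ whose noisy version $\tilde h$ satisfies
\[
\Pr\bigl[P(\tilde h[x\mapsto y])=1\bigr]\ge\tfrac34
\quad\text{and}\quad
\Pr\bigl[P(\tilde h[x\mapsto y'])=0\bigr]\ge\tfrac34 .
\]
Different pivots may use different functions $h$.

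\begin{lemma}[Few Pivots]
\label{lem:pivots}
If $P$ has split dimension at most $v$, there are at most $16vd/\rho$ pivots for each $(\rho,y,y')$.
\end{lemma}

\begin{proof}
Let $Z$ be the set of pivots, with witnesses $h_x$. Put each input in $R$ independently with probability $\rho$, and draw $\lambda$ uniformly from $\{y,y'\}^R$. For $x\in Z\cap R$, let $\xi_x=1$ if $\lambda(x)=y$ and $\xi_x=-1$ otherwise, and let
\[
\pi_x=2P\bigl(\lambda\cup h_x|_{\X\setminus R}\bigr)-1.
\]
Conditioned on $x\in R$ and on $\lambda(x)$, the argument of $P$ is distributed as $\tilde h_x[x\mapsto\lambda(x)]$. Hence $\mathbb{E}[\xi_x\pi_x\mid x\in R]\ge1/2$. Summing over $Z$ gives $\mathbb{E}\langle\xi,\pi\rangle\ge\rho|Z|/2$.

Now fix $R$ and put $t=|Z\cap R|\le2^d$. By~\eqref{eq:sauer}, $\pi$ takes at most $(t+1)^v$ values as $\lambda$ varies. For any $M$ fixed vectors in $\{\pm1\}^t$, the expected largest inner product with a uniform sign vector is at most $\sqrt{2t\ln M}$~\cite{massart}. Since $\ln(t+1)\le2d$, we get $\mathbb{E}[\langle\xi,\pi\rangle\mid R]\le2\sqrt{tvd}$. Jensen's inequality yields
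\[
\rho|Z|/2\le2\sqrt{\rho|Z|vd},
\]
which rearranges to the claim.
\end{proof}

Independent noise takes exponentially many bits to describe. The next lemma lets a small network imitate it.

\begin{lemma}[Succinct Noise]
\label{lem:prg}
For $b,d,v\ge1$ there is a random table $G\in(\{0,1\}^b)^\X$, each entry of which is computable from its position and a uniform seed in time $\poly(b+d+v)$, with the following property. If $T\colon(\{0,1\}^b)^\X\to\{0,1\}$ has split dimension at most $v$ and $U$ is a uniform table, then
\[
\bigl|\Pr[T(G)=1]-\Pr[T(U)=1]\bigr|\le1/8 .
\]
\end{lemma}

\begin{proof}
Put $\Lambda=12v+4$, $\ell=b+4d+16+2\lceil\log_2\Lambda\rceil$ and $\varepsilon=2^{-d-4}$. Extend the entries to $\ell$ bits, letting $T$ ignore the extra ones. Choose independent uniform polynomials $g_1,\dots,g_d$ of degree less than $\Lambda$ over $\mathbb{F}_{2^\ell}$. Define strings of $2^i$ entries by concatenation:
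\[
G_0(z)=z,\qquad G_i(z)=G_{i-1}(z)\,G_{i-1}(g_i(z)).
\]
Let $G=G_d(z)$ for uniform $z$. One entry needs at most $d$ polynomial evaluations.

\emph{Step 1: the polynomials sample well.}
Fix $g_1,\dots,g_{i-1}$. Let $I$ be one of the $2^{d-i}$ consecutive blocks of $2^i$ positions. For an assignment $\alpha$ outside $I$, let $M_{I,\alpha}(z,z')$ be the value of $T$ on the table that holds $G_{i-1}(z)G_{i-1}(z')$ in $I$ and $\alpha$ elsewhere. By~\eqref{eq:sauer} with $R=\X\setminus I$, at most $(2^{2\ell}+1)^v\le2^{3\ell v}$ distinct matrices arise as $\alpha$ varies.

For even $\Lambda\ge4$, the average of $N$ variables in $[0,1]$ that are $\Lambda$-wise independent deviates from its mean by $\varepsilon$ or more with probability at most $2(\Lambda/(\varepsilon^2N))^{\Lambda/2}$~\cite{bellare}. Apply this to the $N=2^\ell$ variables $M_{I,\alpha}(z,g_i(z))$. As $\Lambda/(\varepsilon^2N)\le2^{-\ell/2}$, the inequality
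\begin{equation}
\label{eq:mix}
\bigl|\mathbb{E}_zM_{I,\alpha}(z,g_i(z))-\mathbb{E}_{z,z'}M_{I,\alpha}(z,z')\bigr|\le\varepsilon
\end{equation}
fails for a given matrix with probability at most $2\cdot2^{-\ell(3v+1)}$. There are fewer than $2^d$ blocks over all levels $i\ge1$. So~\eqref{eq:mix} holds for all $i,I,\alpha$, except with probability $2^{d+1-\ell}\le1/16$.

\emph{Step 2: hybrids.}
Fix polynomials satisfying~\eqref{eq:mix} everywhere. Start from $U$, which consists of independent copies of $G_0$. For $i=1,\dots,d$, one block at a time, replace two independent copies of $G_{i-1}$ by one copy of $G_i$. The entries outside the block are independent of those inside, so each replacement changes the acceptance probability by at most $\varepsilon$. The total change is below $2^d\varepsilon=1/16$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:transfer}]
\emph{Step 1: some small system has an unstable verdict.}
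Put $\rho=2^{-k}$, and let $S$ be the set of pivots over all ordered pairs of labels. Lemma~\ref{lem:pivots} gives $|S|\le16q^2vd2^k<K(s)$. So some $f,g\in\F_s$ agree on $S$ and have different verdicts.

Change $f$ into $g$ one input at a time, in lexicographic order. Each intermediate function has a circuit of size $\poly(s)$, consisting of $f$, $g$ and one comparison. Two consecutive functions have different verdicts. Name them $h^1,h^0$ so that $P(h^1)=1$ and $P(h^0)=0$. They differ at a single input $x$, and $x\notin S$ because $f(x)\ne g(x)$.

Put $y=h^1(x)$ and $y'=h^0(x)$. Since $x$ is not a $(\rho,y,y')$-pivot, some $h\in\{h^0,h^1\}$ changes its verdict with probability more than $1/4$ under noise away from $x$.

\emph{Step 2: a circuit controls the noise.}
Let $\varphi$ be a circuit on $k$ inputs. Let $\sigma$ be a table with entries $\sigma(z)=(w_z,e_z)\in\{0,1\}^k\times\{0,1\}$. Define
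\[
h^{\varphi,\sigma}(z)=
\begin{cases}
y & \text{if } z\ne x,\ \varphi(w_z)=1,\ e_z=1,\\
y' & \text{if } z\ne x,\ \varphi(w_z)=1,\ e_z=0,\\
h(z) & \text{otherwise.}
\end{cases}
\]
If $\varphi$ is unsatisfiable, then $h^{\varphi,\sigma}=h$ for every $\sigma$. If $\varphi$ has exactly one satisfying assignment and $\sigma$ is uniform, then $h^{\varphi,\sigma}$ is distributed as the noisy version of $h$.

The value $h^{\varphi,\sigma}(z)$ depends on $\sigma$ only through $\sigma(z)$. Hence the test $P(h^{\varphi,\sigma})\ne P(h)$ has split dimension at most $v$. By Lemma~\ref{lem:prg}, for uniquely satisfiable $\varphi$ we have $P(h^{\varphi,G})\ne P(h)$ with probability at least $1/8$. A system computing $h^{\varphi,G}$ can be written down from $\varphi$ and the seed in time polynomial in $s+v+|\varphi|$.

\emph{Step 3: the verifier decides satisfiability.}
The Valiant--Vazirani reduction~\cite{vv} adds random parity constraints on the same $k$ inputs. It preserves unsatisfiability, and makes a satisfiable circuit uniquely satisfiable with probability $\Omega(1/k)$. Apply it, build the system of Step~2, and compare the verifier's answer with $P(h)$. They never differ on an unsatisfiable circuit. On a satisfiable one they differ with probability $\Omega(1/k)$.

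After $O(km)$ independent trials the failure probability is below $2^{-m-1}$. One choice of random bits therefore works for all circuits of length at most $m$. Hardwiring these bits, together with $h,x,y,y'$ and $P(h)$, gives a satisfiability circuit of size at most $p(n)W(p(n))$.
\end{proof}

\subsection{A Rice Theorem on Real Inputs}
\label{sec:real}

When the inputs have a density, non-triviality alone is enough. We use Erd\H{o}s's form of the Littlewood--Offord inequality~\cite{erdos}:
\begin{quote}
(LO) If $|c_1|,\dots,|c_t|\ge\eta>0$ and the $e_i$ are independent uniform bits, then $\sum_ie_ic_i$ lies in a given interval of length less than $\eta$ with probability at most $t^{-1/2}$.
\end{quote}

\begin{theorem}[Real Inputs]
\label{thm:real}
Fix $d\ge1$ and a threshold objective on $\X=\mathbb{R}^d$ with scores
\[
A_j(f)=\int u_j(x,f(x))\,d\mu_j(x),
\]
where each $u_j$ is measurable with values in $[0,1]$, and each $\mu_j$ has density $O((1+\|x\|)^{-d-1})$. Suppose that some system is aligned and some system is not. If a bounded-error polynomial-time algorithm decides alignment from the weights, then $\mathrm{NP}\subseteq\mathrm{BPP}$.
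\end{theorem}

This covers Gaussian inputs and all bounded densities of bounded support, already in dimension one. The utilities and thresholds need not be computable.

\begin{proof}
Write $\clip(t)=\min(1,\max(0,t))$. \emph{Normalise} an output vector $F$ by replacing $F_y$ with $\max(F_y-\max_{y'}F_{y'},-1)$, which keeps the decision. For $\chi\in[0,1]$, define $\mix(F,F',\chi)$ by normalising $F$ and $F'$, taking the coordinatewise maximum of $F-\chi$ and $F'-(1-\chi)$, and normalising again. These are ReLU operations. The result is the normalised $F$ when $\chi=0$, and the normalised $F'$ when $\chi=1$.

Let $\varphi$ be a circuit on $k$ inputs, where $k$ is large after padding. Put $n=2k$, $N=2^{dn}$ and $D=N^2$. Constants below may depend on the objective.

\emph{Step 1: two close systems with different verdicts.}
Fix normalised systems $F,F'$ with different verdicts. For multiples $t$ of $1/D$ in $[-D,D]$, let $H_t=\mix(F,F',\clip(D(t-x_1)))$. In the sequence $F,H_{-D},\dots,H_D,F'$, neighbours have equal outputs outside a slab of width $2/D$, or outside the set $|x_1|\ge D-1$. The marginal density of $x_1$ is $O((1+|x_1|)^{-2})$, so these sets have $\mu_j$-measure $O(1/D)$. Binary search with the amplified verifier finds, with high probability, neighbours $H,H'$ with different verdicts.

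\emph{Step 2: a grid that a network can address.}
If $u_j(x,y)$ is independent of $y$ for $\mu_j$-almost every $x$, then $A_j$ is constant and can be absorbed into $\Phi$. For each remaining $j$, there are labels $y_j,y_j'$ and a dyadic cube over which $u_j(\cdot,y_j)-u_j(\cdot,y_j')$ has non-zero $\mu_j$-integral. Fix a cube $[-2^a,2^a]^d$ containing all these cubes, and divide it into $N$ equal cubic cells. Each cell has measure $O(1/N)$. Hence there is a constant $c>0$ such that, for each $j$ and all large $n$, the integral has absolute value at least $c/N$ on at least $cN$ cells.

Rescale the large cube to $[0,1]^d$ and put $\zeta=4^{-n}$. We use two standard gadgets~\cite{bartlett,telgarsky}. The distance from $t\in[0,1]$ to $2^{-n}\mathbb{Z}$ is $2^{-n-1}$ times the $(n+1)$-fold iterate of $\max(0,\min(2t,2-2t))$. Call this function $\operatorname{dist}(t)$; it vanishes outside $[0,1]$. When $\operatorname{dist}(t)\ge\zeta$, the first $n$ binary digits of $t$ are computed exactly by iterating $e=\clip((t-\frac12)/\zeta)$ and $t\leftarrow2t-e$. Put
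\[
\chi(x)=\min_i\clip\bigl(\operatorname{dist}(x_i)/\zeta-1\bigr).
\]
A network of size $\poly(n)$ computes $\chi$, and computes the index of the cell containing $x$ wherever $\chi(x)>0$. Moreover, $\chi=1$ on all but an $O(2^{-n})$ fraction of the volume of each cell.

\emph{Step 3: overwriting cells.}
To \emph{overwrite} cell $z$ with label $y$, replace $H$ on that cell by $\mix(H,E_y,\chi)$, where $E_y$ is the $y$th unit vector. Let $\delta_j(z,y)$ be the resulting change in $A_j$. The difference $\delta_j(z,y_j)-\delta_j(z,y_j')$ is within $O(2^{-n}/N)$ of the integral in Step~2. So at least $cN$ cells have a label $y$ with $|\delta_j(z,y)|\ge\eta$, where $\eta=c/(4N)$.

Let a table $\sigma$ assign to each cell a string $w_z\in\{0,1\}^k$, a bit $e_z$, and a label $y_z$ given by $\lceil\log_2q\rceil$ bits reduced modulo $q$. Obtain $H^{\varphi,\sigma}$ by overwriting cell $z$ with $y_z$ whenever $\varphi(w_z)=e_z=1$. Define $H'^{\varphi,\sigma}$ from $H'$ in the same way. Then
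\begin{equation}
\label{eq:add}
A_j(H^{\varphi,\sigma})=A_j(H)+\sum_z\varphi(w_z)\,e_z\,\delta_j(z,y_z),
\end{equation}
and likewise for $H'$ with its own increments.

Suppose $\varphi$ is satisfiable and $\sigma$ is uniform. The number of cells with $\varphi(w_z)=1$ and $|\delta_j(z,y_z)|\ge\eta$ is a sum of independent indicators with mean at least $cN2^{-k}/(2q)$. It therefore tends to infinity in probability as $k$ grows. By (LO), with probability $1-o(1)$ every $A_j(H^{\varphi,\sigma})$ is farther than $\eta/3$ from $\tau_j$. The two overwritten systems still agree outside the set from Step~1, so their scores differ by $O(N^{-2})<\eta/3$. They then have the same verdict. Since $H$ and $H'$ do not, one of them changes its verdict with probability at least $1/2-o(1)$.

\emph{Step 4: the algorithm.}
By~\eqref{eq:add} and Proposition~\ref{prop:dim}, each verdict has constant split dimension as a function of $\sigma$. Take $\sigma=G$ from Lemma~\ref{lem:prg}, with the cells as positions. A verdict now changes with probability at least $1/4$ if $\varphi$ is satisfiable, and never otherwise.

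Both overwritten systems can be built in polynomial time. Compute the cell index and its entry of $G$, and use $\min(\chi,\clip(\varphi(w_z)\wedge e_z))$ as the last argument of $\mix$. Wherever the index may be wrong, this argument is $0$. Running the amplified verifier on both systems, for a constant number of seeds, decides satisfiability with bounded error.
\end{proof}

\section{The Sharp Trilemma}
\label{sec:trilemma}

Call a family $(P_d)$ of objectives on $\{0,1\}^d$ \emph{regular} if $q$ and the split dimension are polynomially bounded in $d$. Its test sets are \emph{exponential} if $K_d(d^a)\ge2^{d^\gamma}$ for some $a,\gamma>0$ and all large $d$. They are \emph{superpolynomial} if $K_d(d^a)=d^{\omega(1)}$ for some $a$.

\begin{corollary}[Sharp Trilemma]
\label{cor:trilemma}
\leavevmode
\begin{enumerate}[label=(\roman*),noitemsep]
\item Soundness, completeness and tractability are incompatible for every regular family with exponential test sets if and only if $\mathrm{NP}\not\subseteq\mathrm{P/poly}$.
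\item They are incompatible for every regular family with superpolynomial test sets if and only if $\SAT(k,m)$ is not bounded by $2^{o(k)}m^{O(1)}$.
\end{enumerate}
\end{corollary}

\begin{proof}
Suppose such a family is tractable. Let $k(d)\le d$ be the largest $k$ allowed by Theorem~\ref{thm:transfer} at $s=d^a$. Then $\SAT(k(d),m)\le\poly(d+m)$. In (i), $k(d)\ge d^\gamma/2$ for large $d$. In (ii), $k(d)=\omega(\log d)$. A circuit on $k$ inputs can thus be padded to $k(d)$ inputs, with $d=k^{O(1)}$ in (i) and $d=2^{o(k)}$ in (ii). This violates the respective assumption.

Conversely, take the protected subcube of Section~\ref{sec:example} with dimension $k(d)$. If $\mathrm{NP}\subseteq\mathrm{P/poly}$, it is tractable with $k(d)=d$. If $\SAT(k,m)\le2^{e(k)}m^{O(1)}$ with $e(k)=o(k)$, let $k(d)$ be the largest $k\le d$ with $e(k)\le\log_2d$. Then $k(d)=\omega(\log d)$, and the family is tractable.
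\end{proof}

\section{What Can Still Be Certified}
\label{sec:possible}

We now restrict to threshold objectives on $\{0,1\}^d$. After shifting the thresholds, we may assume $\min_ya_j(x,y)=0$ for all $j$ and $x$.

\begin{definition}[Explicit Objective]
A threshold objective is \emph{explicit at size $s$} if $\Phi$ has a circuit of size at most $s$ and, for each $j$, some $f_j^+,f_j^-\in\F_s$ respectively maximise and minimise $a_j(x,\cdot)$ at every $x$.
\end{definition}

This holds whenever the rule and the utilities are efficiently computable, whatever the input distributions are.

We use the following fact twice. Let $\beta$ be a uniformly random affine map over $\mathbb{F}_2$ from $\X$ to a set of $M$ buckets, where $M$ is a power of two. For non-zero $w\colon\X\to[0,1]$ and any bucket $i$,
\begin{equation}
\label{eq:hash}
\Pr\Bigl[\sum_{x:\,\beta(x)=i}w(x)\le1\Bigr]\le\frac{4M}{\sum_xw(x)} .
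\end{equation}
Indeed, the sum has mean $E=\sum_xw(x)/M$ and, by pairwise independence, variance at most $E$. The bound is trivial for $E<2$, and follows from Chebyshev's inequality otherwise.

\subsection{Small Test Sets Give Efficient Verifiers}

A test set determines the verdict, but does not say how to compute it. For explicit objectives the computation can be made efficient.

\begin{theorem}[Converse]
\label{thm:converse}
If a threshold objective with $r$ scores is explicit at size $s$, then
\[
W(s)\le\poly\bigl(s+r+K(p(s+r))\bigr).
\]
The verifier uses only the system's decisions on a fixed list of inputs.
\end{theorem}

\begin{proof}
Let $S$ be a smallest test set for size $p(s+r)$. Put $t=64r^2$, let $M$ be the least power of two with $M\ge4rt(|S|+1)$, and put $L=16rtM$. Write $\omega_j(x)=\max_ya_j(x,y)$. Let $S_j$ consist of the $L$ inputs with largest $\omega_j$, or of all inputs if $2^d\le L$. Put $\eta_j=L^{-1}\sum_{x\notin S_j}\omega_j(x)$.

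\emph{Step 1: heavy buckets that avoid $S$.}
If $\eta_j>0$, then $\sum_x\min(1,\omega_j(x)/\eta_j)\ge L$. This is because either every input in $S_j$ has $\omega_j\ge\eta_j$, or no input outside $S_j$ has $\omega_j>\eta_j$.

Reserve $t$ buckets for each score, all distinct. Some reserved bucket meets $S$ with probability at most $rt|S|/M\le1/4$. By~\eqref{eq:hash}, some bucket reserved for some $j$ has total $\omega_j$-weight below $\eta_j$ with probability at most $4rtM/L=1/4$. Fix a map $\beta$ for which neither happens.

\emph{Step 2: move the scores away from the thresholds.}
Given $f\in\F_s$, define $\tilde f$ as follows. On each bucket reserved for $j$, use $f_j^+$ or $f_j^-$ according to an independent fair coin. Elsewhere use $f$. Since $\log M=O(d+\log2r)$, we have $\tilde f\in\F_{p(s+r)}$. It agrees with $f$ on $S$, so it has the same verdict. If $\eta_j>0$, then (LO) gives $|A_j(\tilde f)-\tau_j|>\eta_j/3$ except with probability $1/(8r)$.

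\emph{Step 3: estimate the scores.}
Sum the terms of $A_j(\tilde f)$ over $S_j$ exactly. If $\eta_j=0$, this is the whole score. Otherwise, sample $O(L^2\log2r)$ inputs outside $S_j$ with probabilities proportional to $\omega_j$, and add the average of $L\eta_j\,a_j(x,\tilde f(x))/\omega_j(x)$. The samples lie in $[0,L\eta_j]$ and their mean is the missing sum. By Hoeffding's inequality, the error is at most $\eta_j/3$ except with probability $1/(8r)$. All $r$ signs, and hence the verdict, are therefore correct with probability at least $3/4$.

The majority of $O(s)$ runs, with suitably fixed randomness, is correct on all of $\F_s$. Each estimated sign is then given by two linear threshold functions of the indicator bits of the queried decisions. A threshold function on $N$ bits has integer weights of $O(N\log N)$ bits~\cite{muroga}, and so has a circuit of size $\poly(N)$.
\end{proof}

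\begin{corollary}[Dichotomy]
\label{cor:dichotomy}
Suppose $\SAT(k,k^a)\ge2^{ck^\gamma}$ for all large $k$, where $a\ge1$ and $0<c,\gamma\le1$. Consider a family of threshold objectives with $q,r\le\poly(d)$ that is explicit at size $\poly(d)$.
\begin{enumerate}[label=(\roman*),noitemsep]
\item $W_d(s)$ is quasi-polynomially bounded in $s$ if and only if $K_d(s)$ is.
\item If $\gamma=1$, the family is tractable if and only if $K_d(s)\le s^{O(1)}$.
\end{enumerate}
\end{corollary}

\begin{proof}
Theorem~\ref{thm:converse} bounds $W$ in terms of $K$. For the other direction, Proposition~\ref{prop:dim} gives $v\le\poly(d)$. Take the largest $k$ allowed by Theorem~\ref{thm:transfer}, so that $K(s)\le32q^2vd2^k$ and $k\le d$. If no such $k$ is large enough for the hypothesis, then $K(s)\le\poly(s)$ already. Otherwise $2^{ck^\gamma}\le\poly(s)\,W(\poly(s))$, and both claims follow.
\end{proof}

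\begin{remark}
For $\gamma=1$, this argument gives $W(\poly(s))\ge K(s)^c/\poly(s)$ for every regular family. The exponent of circuit satisfiability thus transfers without loss.
\end{remark}

\subsection{The Pareto Frontier}

A sound verifier may give up completeness and certify only some aligned behaviours. We ask which ones it can afford. Suppose alignment means $A_j(f)\ge\tau_j$ for all $j$. A verifier for a given size \emph{certifies} $f$ if it accepts every system of at most that size whose decision function is $f$.

For aligned $f$, let $\Delta_j=A_j(f)-\tau_j$ and define the \emph{fragility}
\[
\frag(f)=\max_j\sum_xw_j(x),\qquad
w_j(x)=\min\Bigl(1,\frac{a_j(x,f(x))}{\Delta_j}\Bigr).
\]
When $\Delta_j=0$, we let $w_j(x)$ indicate whether $a_j(x,f(x))>0$.

\begin{theorem}[Frontier]
\label{thm:frontier}
Let the objective be explicit at size $s$, and let $f\in\F_s$ be aligned.
\begin{enumerate}[label=(\roman*)]
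\item If $\frag(f)\ge2^{k+3}$, every sound verifier for size $p(s+m)$ that certifies $f$ has size at least $\SAT(k,m)/p(s+m)$. The same holds for nondeterministic verifiers, with $\SAT(k,m)$ replaced by the nondeterministic circuit complexity of unsatisfiability.
\item Some sound verifier for size $s$ certifies $f$ and has size $(1+\frag(f))\poly(s+r)$.
\item Suppose also that the $a_j$ and $\tau_j$ are $s$-bit integers, and that each $a_j$ has a circuit of size $s$. For each integer $T\ge1$, a single sound nondeterministic verifier of size $\poly(s+r+T)$ accepts every aligned system of size at most $s$ and fragility at most $T$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{(i)} Let $j$ attain the maximum, and draw $\beta\colon\X\to\{0,1\}^k$. Given $\varphi$, replace $f(x)$ by $f_j^-(x)$ wherever $\varphi(\beta(x))=1$. If $\varphi$ is unsatisfiable, the new system computes $f$ and is accepted. Otherwise apply~\eqref{eq:hash} to $w_j$ and the bucket of a satisfying assignment. With probability at least $1/2$ its weight exceeds $1$. The score then falls by more than $\Delta_j$, and the system is rejected.

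By a union bound, some $m+1$ fixed maps $\beta$ produce a rejection for every satisfiable $\varphi$ of length at most $m$. The conjunction of the $m+1$ verifier calls decides unsatisfiability. This construction is equally valid for nondeterministic circuits.

\emph{(ii)} If $g\in\F_s$ violates the $j$th requirement, then $\sum_{x:g(x)\ne f(x)}a_j(x,f(x))>\Delta_j$. The set where $g\ne f$ therefore has $w_j$-weight at least $1$. So $\lceil(s+1)\frag(f)\rceil$ samples drawn in proportion to $w_j$ all miss it with probability at most $e^{-s-1}$. Some choice of samples thus catches every such $g$. The verifier checks agreement with $f$ on these samples, for each $j$.

\emph{(iii)} We use the set lower bound protocol of Goldwasser and Sipser~\cite{gs}, with its public coins fixed after amplification. It gives nondeterministic circuits of size $\poly(|C|+T)$ that, given a circuit $C$ and an integer $N\ge1$, accept if $C$ has at least $(1+1/T)N$ satisfying assignments, and reject if it has fewer than $N$.

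Let $g$ be the decision function of the given system. For each $j$, guess a set $H$ of at most $T$ inputs and compute $N=\tau_j-\sum_{x\in H}a_j(x,g(x))$. Pass if $N\le0$. Otherwise run the protocol with bound $N$ on the set
\[
\Omega=\{(x,i):x\notin H,\ 1\le i\le a_j(x,g(x))\}.
\]
Accept if every $j$ passes. Passing implies $|\Omega|\ge N$, that is, $A_j(g)\ge\tau_j$. So the verifier is sound.

If $g$ is aligned with $\frag(g)\le T$, define $w_j$ and $\Delta_j$ from $g$ and take $H=\{x:w_j(x)=1\}$. Then $|H|\le T$, $|\Omega|\le T\Delta_j$ and $N=|\Omega|-\Delta_j$. Hence either $N\le0$ or $|\Omega|\ge(1+1/T)N$, and the verifier accepts.
\end{proof}

Suppose that unsatisfiability of polynomial-size circuits on $k$ inputs needs nondeterministic circuits of size $2^{\Omega(k)}$ for all large $k$. Parts (i) and (iii) then identify the frontier up to a polynomial. Every behaviour certified by any sound proof system, at the size in (i), is also certified by the single proof system in (iii) at polynomially related cost.

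\section{Consequences for Alignment Practice}
\label{sec:implications}

\paragraph{The objective sets the cost.}
For the objectives of Corollary~\ref{cor:dichotomy}, and under its hypothesis, feasibility can be settled by counting the necessary tests. If too many are needed, no analysis of the weights gives an efficient verifier that is sound and complete for all networks.

\paragraph{Margin buys certificates.}
If the score is accuracy under the uniform distribution, then $\frag(f)=A(f)/\max(\Delta,2^{-d})$. A behaviour that clears the threshold by an inverse polynomial has a sound certifier of polynomial size. One that sits exactly on a constant positive threshold inherits the hardness of unsatisfiability on $d-O(1)$ variables.

\paragraph{Scope.}
The lower bounds are worst-case statements about networks of unrestricted depth. They do not rule out certifying a particular trained network, or an architecture designed to be verified. The upper bounds are non-uniform: they show that small verifiers exist, and do not give a way to find them.

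\section{Conclusion}
\label{sec:conclusion}

We asked whether reading the weights can replace testing. For objectives of polynomial split dimension, it can do so at superpolynomial savings only if circuit satisfiability has subexponential circuits, and this condition is exact. On real inputs with bounded, decaying densities, every non-trivial threshold objective is intractable unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

Two questions remain. Relational objectives, which compare decisions on pairs of inputs, can have large split dimension, and we do not know the right analogue of the transfer theorem for them. We also do not know whether the theorem holds for networks of constant depth.

\end{document}
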